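# Degree Bounds for Spider Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Spider Cover Problem asks for the fewest spiders with a given center that together reach every member of a family $\mathcal D$ of vertex groups in a digraph. De Santis, Gargano, Hammar, Negro, and Vaccaro approximated it within $\log_2|\mathcal D|+1$, and known results on submodular maximization lower this to $\ln|\mathcal D|+1$. We replace the number of groups by any bound $\Delta\ge3$ on the number of groups containing a single vertex. Our first algorithm has ratio $\ln\Delta+4\ln\ln\Delta+O(1)$; unless P = NP, only the $\ln\ln\Delta$ term and the constant can be improved. Our second algorithm uses at most $(\ln\Delta+O(1))\,\mathrm{OPT}+O(\ln^7\Delta)$ spiders. It therefore matches the greedy ratio for Set Cover, up to an additive constant, once $\mathrm{OPT}\ge\ln^7\Delta$. Both algorithms are deterministic, run in polynomial time, and work for the independent sets of any matroid in place of spiders.

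## 1. Introduction

Let $G=(V,E_G)$ be a digraph and let $s\in V$. A *spider* centered at $s$ is a set of arc-disjoint paths that leave $s$ and end in distinct vertices, its *terminals*. A spider *covers* a set of vertices if that set contains one of its terminals. We study the following problem, introduced in [1].

*Spider Cover Problem (SCP)*

The input consists of $G$, $s$, and a family $\mathcal D$ of subsets of $V\setminus\{s\}$, called *groups*. One has to cover every group, using as few spiders centered at $s$ as possible.

We assume that the instance is feasible and that $\mathcal D\ne\emptyset$, and we denote the optimum by OPT. Throughout, $\Delta\ge3$ is an integer such that no vertex lies in more than $\Delta$ groups. Constants hidden by $O(\cdot)$ are absolute.

### 1.1. Motivations

The SCP contains Set Cover with Group Budgets [2–4] and wavelength assignment for multicasting to groups [4]. It also contains Set Cover. To see this, give $s$ a single outgoing arc, and join the head of that arc to one vertex for each set. For each element, form the group of the sets containing it. A spider then selects one set, and $\Delta$ is a bound on the size of the sets.

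For Set Cover, the greedy algorithm has ratio $1+\ln\Delta$, however large the instance is [5, 6]. It is natural to ask for the same guarantee for spiders. In multicasting, for example, a network may serve very many groups while each node subscribes to only a few.

The greedy analysis does not carry over. It controls the total number of selected vertices, whereas the number of spiders is determined by the most congested cut. An algorithm for the SCP has to control all cuts at once.

### 1.2. Our Results in Comparison with Previous Work

The main theorem of [1] gives ratio $\log_2|\mathcal D|+1$ by repeatedly covering half of the remaining groups. The terminal sets of spiders form a matroid, so pipage rounding [7, 8] can cover a fraction $1-1/e$ instead. This gives $\ln|\mathcal D|+1$, the best ratio in terms of $|\mathcal D|$ that we know of. We prove the following.

(1) The SCP can be approximated within $\ln\Delta+4\ln\ln\Delta+O(1)$ (Theorem 3.2). Trevisan [9] showed that Set Cover with sets of size at most $\Delta$ is NP-hard to approximate within $\ln\Delta-O(\ln\ln\Delta)$. By the reduction above, the approximation threshold of the SCP is therefore $\ln\Delta\pm O(\ln\ln\Delta)$.

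(2) One can find a cover by $(\ln\Delta+O(1))\,\mathrm{OPT}+O(\ln^7\Delta)$ spiders (Theorem 3.3). The $\ln\ln\Delta$ term thus disappears from the ratio whenever $\mathrm{OPT}\ge\ln^7\Delta$.

(3) For $|\mathcal D|\ge16$, the ratio $\ln|\mathcal D|-\ln\ln|\mathcal D|+\ln\ln\ln|\mathcal D|+2$ is attainable (Proposition 3.4). This simple complement improves on $\ln|\mathcal D|+1$ for large $|\mathcal D|$, even when $\Delta$ is close to $|\mathcal D|$.

Ratios of the form $\ln\Delta+O(\ln\ln\Delta)$ are known for covering integer programs with a linear objective [10, 11]. For partition constraints, the local lemma with partial resampling [12] gives bounds independent of the size of the instance. One could transfer such bounds to spiders by reducing gammoids to partition matroids [13, 14], but that reduction loses a factor of 2. For arbitrary matroids, the rounding theorems in [15, 16] have errors linear in $\Delta$, and the covering guarantees in [17] depend on the number of constraints.

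Our main tool is a rounding algorithm in which each fractional element reserves capacity for the groups that may come to depend on it. The reserve is a local version of the repair step in rounding with alterations [11]. Since it is nonlinear, we preserve it by a second-order argument.

Several other ingredients are borrowed. Counting constraints against fractional variables goes back to Beck and Fiala [18]. Splitting a matroid at a tight set is the iterative refinement of [19]. Bansal [20] showed how spare dimensions can be traded for near-independence, and Pesenti and Vladu [21] use trace bounds to choose second-order steps. Repeated reduction of scale is a standard companion of the local lemma; see [22].

## 2. A Rounding Algorithm for Matroids

All matroids are loopless and are given by independence oracles. For a matroid on $E$ with rank function $r$, define the *density* of a vector $v\ge0$ by
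$$\operatorname{dens}(v)=\max_{\emptyset\ne S\subseteq E}\frac{v(S)}{r(S)},\qquad\text{where } v(S)=\sum_{u\in S}v_u .$$
The density of a set is that of its characteristic vector. Density is monotone and subadditive. We use three classical facts, all of which have polynomial algorithms [23].

- A set can be partitioned into $k$ independent sets if and only if its density is at most $k$ (Edmonds).
- A family of sets has an independent transversal if and only if, for each $k$, any $k$ of its members have a union of rank at least $k$ (Rado).
- Submodular minimization decides whether $\operatorname{dens}(v)\le K$, and otherwise finds a violating set.

The input of the rounding algorithm consists of the following rational data.

- A matroid on a set $E$ of $n$ elements, a vector $x\in[0,1]^E$, a number $\beta\in(0,1)$, and an integer $q\ge1$.
- A family $\mathcal H$ of *hard* subsets of $E$, each of size at least $q$, and a family $\mathcal U$ of nonempty *soft* subsets. Repetitions are allowed.
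- A number $T$ with $\sum_{U\in\mathcal U:\,u\in U}|U|\le T$ for every $u\in E$.
- A number $\delta$. If $\mathcal U=\emptyset$ then $\delta=0$; otherwise $1/\delta$ is an integer and $1/\delta\ge4$.

Given numbers $p_u$ for $u\in E$, put
$$\varphi_H=(1-\beta)^{1-q}\prod_{u\in H}p_u\quad(H\in\mathcal H),\qquad \varphi_U=\prod_{u\in U}p_u\quad(U\in\mathcal U).\tag{2.1}$$
We are also given $K\ge1$ and $K'\ge0$ such that, for $p_u=1-\beta x_u$,
$$\operatorname{dens}\Big(\big(x_u+\textstyle\sum_{H\ni u}\varphi_H\big)_{u\in E}\Big)\le K,\qquad \operatorname{dens}\Big(\big(\textstyle\sum_{U\ni u}\varphi_U\big)_{u\in E}\Big)\le K'.\tag{2.2}$$

Let $\tilde K=K/(1-2\delta)$. We will find a set of density little more than $\tilde K$ that contains $q$ elements of each hard set and misses few soft sets. If $n\le\tilde K+1$ we return $E$, so from now on $n>\tilde K+1$.

We begin with the fact that allows the algorithm to move.

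**Lemma 2.1.** *Let $A$ be a nonempty finite set and let $0<\alpha_u\le1$ for $u\in A$. Let $F(y)$ be an affine function plus a nonnegative combination of products $\prod_{u\in C}(1-\beta y_u)^{\alpha_u}$ with $C\subseteq A$. At any $y\in[0,1]^A$, every subspace $Z\subseteq\mathbb R^A$ with $\dim Z\ge\sum_u\alpha_u$ contains a unit vector $z$ with $z^\top\nabla^2F\,z\le0$.*

*Proof.* Put $g_u=\alpha_u\beta/(1-\beta y_u)$. If $\psi$ is the product over $C$, then
$$z^\top\nabla^2\psi\,z=\psi\Big[\Big(\sum_{u\in C}g_uz_u\Big)^2-\sum_{u\in C}\frac{g_u^2z_u^2}{\alpha_u}\Big].$$
Hence $\nabla^2F=P-N$, where $P$ is positive semidefinite, $N$ is diagonal and nonnegative, and $P_{uu}=\alpha_uN_{uu}$.

For $\zeta>0$ let $N_\zeta=N+\zeta I$. The positive semidefinite matrix $N_\zeta^{-1/2}PN_\zeta^{-1/2}$ has trace less than $\sum_u\alpha_u$. So fewer than $\dim Z$ of its eigenvalues are at least 1, and some unit vector $z\in Z$ satisfies $z^\top Pz<z^\top N_\zeta z$. Thus $z^\top\nabla^2F\,z<\zeta$. Let $\zeta\to0$ and use compactness. □

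We now describe the state of the algorithm. Set $\eta=1/(4n)$ and $\varepsilon=\eta/n$. Each $u\in E$ has a value $y_u\in[0,1]$ and is *active*, *accepted*, or *rejected*. Let $A$ be the set of active elements.

The elements that are not rejected are partitioned into *main blocks*. If $\mathcal U\ne\emptyset$, we also keep a copy $E'=\{u':u\in E\}$ of the matroid, partitioned into *auxiliary blocks*. An auxiliary block may be *retired*, after which it is left unchanged.

Each block $B$ has a matroid with rank function $r_B$, a *budget* $K_B$, and a *drift* $e_B$. Each main block also has an integer *level* $j_B\ge2$.

For an active element $u$ in block $B$, define
$$\alpha_u=(1-2\delta)(1-1/j_B),\qquad p_u=(1-\beta y_u)^{\alpha_u}.$$
An accepted element has $y_u=1$ and $p_u=1-\beta$. A rejected element keeps its last $y_u$ and $p_u$. With $\varphi$ as in (2.1), the *loads* are
$$\ell_u=y_u+\sum_{H\ni u}\varphi_H\ \ (u\text{ active}),\qquad \ell_u=1-\eta\ \ (u\text{ accepted}),\qquad \ell_{u'}=\varepsilon+\sum_{U\ni u}\varphi_U .$$
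The central invariant is
$$\ell(S)\le K_B\,r_B(S)\quad\text{for every unretired block }B\text{ and every }S\subseteq B.\tag{2.3}$$
An active element has $1-\beta\le1-\beta y_u\le p_u\le1$, so accepting it increases no $\varphi$.

When the exponent of an active element drops from $\alpha$ to $\alpha'$, we *rescale* the element. This means that we multiply $y_u$ by $\alpha/\alpha'$ and accept $u$ at once if the result is at least $1-\eta$. Bernoulli's inequality gives
$$(1-\beta y)^{\alpha/\alpha'}\ge1-\beta y\alpha/\alpha'.$$
So rescaling increases no $\varphi$, and it increases $\ell_u$ by at most $(\alpha/\alpha'-1)y_u$.

Call a soft set *live* if it meets $A$. The vector $z$ used in rule (6) below is supplied by Lemma 2.2.

> **Algorithm ROUND**
>
> Start with all elements active, $y=x$, and exponents 1. Form one main block $E$ of level $n$ and budget $\tilde K+1$, and rescale its elements. If $\mathcal U\neq\emptyset$, form one auxiliary block $E'$ of budget $K'+1/4$. All drifts are 0.
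>
> **While** $A\ne\emptyset$, apply the first applicable rule.
>
> (1) If an active $u$ has $\ell_u\ge1-\eta$, accept it.
>
> (2) If an active $u$ has $y_u\le\varepsilon$, reject it and delete it from its block. Discard the block if it becomes empty.
>
> (3) If a main block of level $j\ge3$ has between 1 and $j-1$ active elements, lower its level to $j-1$ and rescale them. Add $\min\{K_B,j-1\}/(j(j-2))$ to its budget.
>
> (4) If a main block of level 2 has exactly one active element, accept that element and add 1 to the budget.
>
> (5) If an unretired auxiliary block has $\sum_{u'\in B}|\{U\text{ live}:u\in U\}|\le T/\delta$, retire it.
>
> (6) Tentatively replace $y$ by $y+z$. For each unretired block, let $d_B$ be the change in $\ell(B)$, and add $d_B/r_B(B)$ to both $K_B$ and $e_B$. If (2.3) still holds, keep this *move*. Otherwise undo it and *split* a block $B$ at a set $S$ that violated (2.3). The block $S$ gets the restriction of the matroid and budget $K_B$. The block $B\setminus S$ gets the contraction by $S$ and budget $K_B+\varepsilon$. Both inherit the drift and, if there is one, the level.
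>
> **Output** the set $X$ of accepted elements.

We write $O^*(\cdot)$ to hide factors polynomial in $n$, $|\mathcal H|+|\mathcal U|$, and $1/(1-\beta)$. The step length $\gamma$ is the reciprocal of a sufficiently large polynomial in these quantities.

To make all tests exact, the number $p_u$ of an active element is stored rounded up to a multiple of $1/Q$. Here $Q$ has polynomially many bits and is a common multiple of the denominators of the numbers $1-\beta x_u$. It is chosen so large that rounding changes the loads in rule (6) by $O^*(\gamma^3)$. Rounding up preserves the inequalities for $p_u$ stated above. Derivatives always refer to the unrounded formula.

**Lemma 2.2.** *Suppose that rule (6) is reached, that no main block has more active elements than its level, and that all drifts are at most $1/4$. Put $c_B=|B|\max\{e_B,0\}/r_B(B)$. One can compute in polynomial time a vector $z\in(\gamma^4\mathbb Z)^A$ with $\gamma\le\|z\|\le2\gamma$ and $y\cdot z\ge0$, such that $y+z\in(0,1)^A$ and*
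$$|d_B|=O^*(\gamma^2),\qquad \sum_Bc_Bd_B\le O^*(\gamma^3).\tag{2.4}$$
*The tentative move changes the slack of each inequality in (2.3) by less than $\varepsilon$.*

*Proof.* Let $b$ be the number of main blocks that meet $A$, and let $b'$ be the number of unretired auxiliary blocks. The loads of the other main blocks do not depend on $z$.

Since rules (3) and (4) do not apply, each of the $b$ blocks has exactly $j_B\ge2$ active elements. Hence $b\le|A|/2$. The sizes of the live sets sum to at most $|A|T$, so the failure of rule (5) gives $b'\le\delta|A|$. Therefore
$$\sum_{u\in A}\alpha_u=(1-2\delta)(|A|-b)\le|A|-b-b'.\tag{2.5}$$

Since rules (1) and (2) do not apply, $\varepsilon<y_u<1-\eta$ for every active $u$, and $\varphi_H<1$ for every hard set that meets $A$. Also $\varphi_U\le1$ for every soft set. So the ball of radius $2\gamma$ about $y$ lies in $(0,1)^A$. On this ball, the first three derivatives of every $\ell(S)$ are $O^*(1)$.

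Approximate the gradients of the $b+b'$ block loads by rational vectors, with error at most $\gamma^3$. Let $Z$ be the orthogonal complement of these vectors. By (2.5), Lemma 2.1 applies to $Z$ and to $F=\sum_Bc_B\ell(B)$, where the sum is over the $b+b'$ blocks. Note that $0\le c_B\le n$.

Compute an approximate eigenvector for the least eigenvalue of the form $\nabla^2F$ on $Z$. Scale it to length $3\gamma/2$, round it to the grid, and choose its sign so that $y\cdot z\ge0$. Inverse polynomial accuracy suffices to obtain
$$|\nabla\ell(B)\cdot z|=O^*(\gamma^3),\qquad z^\top\nabla^2F\,z\le O^*(\gamma^3).$$
Taylor's formula now gives (2.4). Every slack changes by $O^*(\gamma)$, which is less than $\varepsilon$. □

**Lemma 2.3.** *Algorithm ROUND runs in time polynomial in the input length, $q$, $1/(1-\beta)$, and (if $\delta>0$) $1/\delta$. Throughout its execution:*

*(a) all block matroids are loopless and (2.3) holds;*

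*(b) every hard set has at least $q$ elements that are not rejected;*

*(c) every drift is at most $1/4$.*

*Proof.* We argue by induction on the operations. The rules never allow a main block to have more active elements than its level.

(a) The initial rescaling multiplies the main loads by at most $n/((1-2\delta)(n-1))$. Since $\tilde Kn/(n-1)\le\tilde K+1$ and $n\varepsilon\le1/4$, condition (2.2) gives (2.3) at the start.

Rules (1), (2), and (5) increase no load. Rule (4) increases one load by at most 1, and the budget grows by 1.

In rule (3), the ratio of the exponents is $1+1/(j(j-2))$. So $\ell(S)$ grows by at most $y(S\cap A)/(j(j-2))$. This is covered by the new budget, because
$$y(S\cap A)\le\min\{K_B,j-1\}\,r_B(S).$$

In rule (6), a move is kept only if (2.3) holds. The slack of the whole block $B$ does not change, so a violating set $S$ is a nonempty proper subset of $B$. By Lemma 2.2, its slack before the move is less than $\varepsilon$. For nonempty $R\subseteq B\setminus S$ we therefore have
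$$\ell(R)=\ell(R\cup S)-\ell(S)<K_B\big(r_B(R\cup S)-r_B(S)\big)+\varepsilon .$$
At this point every load is at least $\varepsilon$. Taking $R$ to be a singleton shows that the contraction has no loops. Consequently the budget $K_B+\varepsilon$ suffices for it.

(b) A rejected element has $p_u\ge1-\varepsilon$, and so does an active element with $y_u\le\varepsilon$. Suppose that rule (2) is about to reject $u\in H$ while $H$ has exactly $q$ elements that are not rejected. The other $q-1$ elements have $p_w\ge1-\beta$, so
$$\ell_u\ge\varphi_H\ge(1-\varepsilon)^n\ge1-\eta .$$
Then rule (1) applies, a contradiction.

(c) No operation decreases $\sum_{u\in E}y_u^2$, and every move increases it by at least $\gamma^2$. So there are at most $n/\gamma^2$ moves. Consider
$$\Phi=\sum_B|B|\max\{e_B,0\}^2,$$
which is initially 0. Only moves can increase $\Phi$. While $\Phi\le1/16$, all drifts are at most $1/4$, and by (2.4) a move increases $\Phi$ by at most
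$$2\sum_Bc_Bd_B+\sum_B|B|\,d_B^2\le O^*(\gamma^3).$$
The total increase is thus $O^*(\gamma)$, which is at most $1/16$ by the choice of $\gamma$.

Finally, there are at most $2n$ splits and $O(n^2)$ applications of rules (1)–(5). Each test of (2.3) is a submodular minimization. All stored numbers have a common denominator of polynomial length, since moves lie on a fixed grid and each block passes through each level at most once. □

**Theorem 2.4.** *Under assumption (2.2), Algorithm ROUND returns a set $X$ such that:*

*(i) $|X\cap H|\ge q$ for every hard set $H$;*

*(ii) $\operatorname{dens}(X)\le\tilde K+\ln\tilde K+7$;*

*(iii) if $\mathcal U\ne\emptyset$, the vector $v_u=|\{U\in\mathcal U:u\in U,\ U\cap X=\emptyset\}|$ has density at most $K'+2T/\delta$.*

*Proof.* Part (i) follows from Lemma 2.3(b).

By submodularity, splitting preserves the inequality
$$\sum_Br_B(S\cap B)\le r(S),$$
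both in $E$ and in $E'$. It is therefore enough to prove the density bounds inside each block.

For (ii), follow a main block through its ancestors. Splits add at most $n\varepsilon\le1/4$ to its budget, moves add $e_B\le1/4$, and rule (4) adds at most 1. As long as the budget is at most $9\tilde K$, rule (3) adds at most
$$\sum_{j\ge3}\frac{\min\{9\tilde K,j-1\}}{j(j-2)}\le\sum_{j=3}^{J}\frac1{j-2}+\frac{9\tilde K}{J-1}\le\ln(9\tilde K)+2,$$
where $J=\lceil9\tilde K\rceil+1$. The budget is then at most $\tilde K+\ln\tilde K+6.7$. This is less than $9\tilde K$, so by induction the bound holds at all times. At the end, a nonempty subset $S$ of a main block satisfies
$$|S|=\ell(S)+\eta|S|\le(K_B+1/4)\,r_B(S),$$
which proves (ii).

For (iii), an auxiliary budget never exceeds $K'+3/4$. Each $\varphi_U$ lies in $[0,1]$ and stays constant once $U$ is no longer live. So the load of any subset of a block grows by at most $T/\delta$ after the block is retired.

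All elements of a soft set missed by $X$ are rejected, so such a set has $\varphi_U\ge1-\eta$. Let $S'$ be a nonempty subset of an auxiliary block and let $S\subseteq E$ be the corresponding set. Since $v(S)\le nT$ and $T\ge1$,
$$v(S)\le\ell(S')+\eta\,v(S)\le\Big(K'+\frac34+\frac T\delta+\frac T4\Big)r_B(S')\le\Big(K'+\frac{2T}\delta\Big)r_B(S').\qquad\square$$

## 3. The Spider Cover Problem

Delete all vertices that cannot be reached from $s$. The subsets of $V\setminus\{s\}$ that are terminal sets of spiders are the independent sets of a loopless matroid $M$ [1, Lemma 2.4]. A maximum flow computation tests independence and produces the spider.

By Edmonds' theorem, it suffices to find a set of small density that meets every group. From here on we use only the fact that $M$ is a matroid.

Consider the linear program
$$\tau=\min\{\operatorname{dens}(x):\ 0\le x\le1,\ x(D)\ge1\text{ for all }D\in\mathcal D\}.\tag{3.1}$$
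The ellipsoid method solves it in polynomial time. The terminals of an optimal cover show that $\tau\le\mathrm{OPT}$.

### 3.1. Constructing an Instance with Small Groups

Theorem 2.4 reserves capacity for a hard set on each of its elements, so we first make the groups small.

An *$(L,\rho)$-instance* consists of a matroid whose elements are parallel copies of elements of $M$, together with a set of exactly $L$ copies of members of $D$ for each $D\in\mathcal D$. We again call these sets groups. We require that each copy lie in at most $\Delta$ groups and that the ground set have density at most $\rho L$.

A set that meets all groups of such an instance projects to a set that meets all original groups, and the projection does not increase the density.

Fix $a=\lceil2\ln\Delta\rceil+24$. Every $c\ge a$ satisfies $c/2\ge\ln\Delta$ and $c/2\ge3\ln(2c)$, and hence
$$e^{c}\ge8c^3\Delta.\tag{3.2}$$

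**Lemma 3.1.** *Given a rational $t\ge\max\{1,\tau\}$, one can construct in polynomial time an $(a^3,\rho)$-instance with $t\le\rho\le e^{7/a}t$.*

*Proof.* Let $x$ solve (3.1). Let $c_0$ be the smallest number of the form $2^ia$, with $i\ge0$, that is at least $|V|$. Take $\lfloor(c_0^3+|V|)x_u\rfloor$ copies of each element $u$. Every group has at least $c_0^3$ copies of its members, and we keep exactly that many in it. This gives a $(c_0^3,\,t(1+c_0^{-2}))$-instance.

We next show how to turn an $(8c^3,\rho)$-instance, with $c\ge a$ and $\rho\ge1$, into a $(c^3,\rho(1+3/c))$-instance. Put $L=8c^3$ and $\mu=c^3+2c^2$. Apply Theorem 2.4 with all groups hard and
$$q=c^3,\qquad\beta=1/c,\qquad x_u=\mu/L .$$
Using $-\ln(1-\beta)\le\beta+\beta^2$ and (3.2), we get
$$\varphi_H\le\exp\big(q(\beta+\beta^2)-\beta\mu\big)=e^{-c}\le\frac1{\Delta L}.$$
So (2.2) holds with $K=\rho(\mu+1)$. The resulting set $X$ contains at least $c^3$ elements of each group, and
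$$\operatorname{dens}(X)\le K+\ln K+7\le\rho\big(\mu+\ln(\mu+1)+9\big)\le\rho(c^3+3c^2).$$
Restrict the matroid to $X$ and trim each group to $c^3$ elements.

Apply this step for $c=c_0/2,c_0/4,\dots,a$. The factors multiplying $t$ have product at most $\exp(a^{-2}+6/a)\le e^{7/a}$. □

### 3.2. The Spider Cover Algorithms

Our first algorithm applies ROUND once more to the instance of Lemma 3.1.

**Theorem 3.2.** *If every vertex lies in at most $\Delta$ groups, where $\Delta\ge3$, a deterministic polynomial algorithm covers $\mathcal D$ with at most*
$$\big(\ln\Delta+3\ln\ln\Delta+O(1)\big)\,\mathrm{OPT}+\ln\ln\Delta$$
*spiders. In particular, its approximation ratio is $\ln\Delta+4\ln\ln\Delta+O(1)$.*

*Proof.* Use Lemma 3.1 with $t=\max\{1,\tau\}\le\mathrm{OPT}$. Put
$$L=a^3,\qquad\beta=1-1/a,\qquad\mu=\lceil\ln(\Delta L)/\beta\rceil .$$
By (3.2) we have $\ln(\Delta L)\le a$. Hence $\mu\le L$ and $\mu=\ln\Delta+3\ln\ln\Delta+O(1)$.

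Apply Theorem 2.4 with all groups hard, $q=1$, and $x_u=\mu/L$. Then $\varphi_H\le e^{-\beta\mu}\le1/(\Delta L)$, so (2.2) holds with $K=\rho(\mu+1)$. We obtain a set that meets every group and has density at most
$$K+\ln K+7\le\rho(\mu+9)+\ln(\mu+1).$$
Here $\ln(\mu+1)=\ln\ln\Delta+O(1)$. Moreover, $\rho\le(1+O(1/a))t$ and $\mu=O(a)$ give $\rho(\mu+9)\le(\mu+O(1))t$. Edmonds' theorem completes the proof. □

The $\ln\ln\Delta$ term in the coefficient of OPT comes from reserving capacity on all $L$ elements of a group. Our second algorithm avoids it by treating the groups as soft. It reduces their degrees in stages and covers the last groups by a transversal.

> **Algorithm STAGED_COV**
>
> (1) Construct the instance of Lemma 3.1 with $t=\max\{\tau,a^6\}$. Set $L=a^3$, $\beta=1-1/a$, and $W=\Delta$.
>
> (2) Repeat the following $\lceil\ln\Delta\rceil$ times, stopping as soon as all groups are covered.
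>
> &nbsp;&nbsp;(i) Select every element that lies in more than $a^4W$ uncovered groups.
>
> &nbsp;&nbsp;(ii) Run ROUND with no hard sets, the uncovered groups as soft sets, $q=1$, $x_u=1/L$, $\delta=1/a$, and $T=a^4WL$. Select its output.
>
> &nbsp;&nbsp;(iii) Replace $W$ by $W\big((1-\beta/L)^L+2/a\big)$.
>
> (3) Cover the remaining groups by $\lceil\rho W\rceil$ independent sets, and select their elements.
>
> **Output** a minimum partition of the selected vertices into terminal sets of spiders.

**Theorem 3.3.** *If every vertex lies in at most $\Delta$ groups, where $\Delta\ge3$, Algorithm STAGED_COV runs in deterministic polynomial time and covers $\mathcal D$ with at most*
$$\big(\ln\Delta+O(1)\big)\,\mathrm{OPT}+O(\ln^7\Delta)$$
*spiders.*

*Proof.* Let $v_u$ be the number of uncovered groups containing $u$. We claim that at the beginning and at the end of every stage,
$$\operatorname{dens}(v)\le\rho LW.\tag{3.3}$$
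This holds initially, since $v_u\le\Delta$.

Assume (3.3) at the beginning of a stage. The set selected in (i) has density at most $\rho LW/(a^4W)=\rho/a$. Afterwards $v_u\le a^4W$ for every $u$, so the value of $T$ in (ii) is valid. Condition (2.2) holds with
$$K=\rho,\qquad K'=(1-\beta/L)^L\rho LW .$$
By Theorem 2.4(iii) and $\rho\ge a^6$, the new vector $v$ has density at most
$$K'+2a^5WL\le\rho LW\big((1-\beta/L)^L+2/a\big).$$
This proves the claim.

By Theorem 2.4(ii), the elements selected in one stage have density at most
$$\frac\rho a+\frac{\rho}{1-2/a}+\ln\frac{\rho}{1-2/a}+7=\rho\big(1+O(1/a)\big),$$
where we used $\rho\ge a^6$ again. There are at most $\lceil\ln\Delta\rceil\le a$ stages. Together they contribute density at most $\rho(\ln\Delta+O(1))$.

Each stage multiplies $W$ by at most $e^{-\beta}+2/a\le e^{-1}(1+7/a)$. So $W\le e^7$ if step (3) is reached. Let $h=\lceil\rho W\rceil$. If $S$ is the union of any $k$ uncovered groups, then (3.3) gives
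$$kL\le v(S)\le\rho LW\,r(S),$$
and hence $k\le h\,r(S)$.

Take the direct sum of $h$ copies of the matroid, and replace each uncovered group by the union of its $h$ copies. The inequality $k\le h\,r(S)$ is Rado's condition for this family. An independent transversal therefore exists, and it provides the $h=O(\rho)$ independent sets of step (3).

The total density is at most
$$\rho\big(\ln\Delta+O(1)\big)\le\big(\ln\Delta+O(1)\big)\max\{\tau,a^6\}.$$
Since $\tau\le\mathrm{OPT}$ and $a=O(\ln\Delta)$, the theorem follows. □

### 3.3. A Bound in Terms of the Number of Groups

When $\Delta$ is close to $|\mathcal D|$, one gains by solving a small remainder exactly. This device is familiar from exponential-time approximation of Set Cover [24].

**Proposition 3.4.** *For $m=|\mathcal D|\ge16$, the SCP has a deterministic polynomial algorithm with ratio $\ln m-\ln\ln m+\ln\ln\ln m+2$.*

*Proof.* Put $\kappa=\lceil\ln m/\ln\ln m\rceil$. Try $t=1,\dots,m$ in order, and stop at the first value for which the procedure below succeeds. Let $M_t$ be the matroid whose independent sets are the unions of $t$ independent sets of $M$.

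Find a point $x$ in the independence polytope of $M_t$ with $x(D)\ge1$ for all uncovered groups. Pipage rounding [7, 8] deterministically converts $x$ into an independent set of $M_t$ without increasing $\sum_D\prod_{u\in D}(1-x_u)$. So at most a fraction $1/e$ of these groups remains uncovered. After $\lceil\ln(m/\kappa)\rceil$ such rounds, at most $\kappa$ groups remain.

Enumerate the partitions of the remaining groups into classes. There are at most $\kappa^\kappa=m^{O(1)}$ of them. For each partition, replace every class by the intersection of its groups, and look for a transversal that is independent in $M_t$.

For $t=\mathrm{OPT}$, all the linear programs are feasible. Moreover, some partition succeeds: assign each remaining group to a terminal that covers it in an optimal solution. Thus at most $(\lceil\ln(m/\kappa)\rceil+1)\,\mathrm{OPT}$ spiders are used. □

## 4. Final Comments

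The proofs use spiders only through an independence oracle. They therefore apply to covering a family of groups by the fewest independent sets of an arbitrary matroid. Set Cover with Group Budgets is the case of a partition matroid. The reductions in [1, Section 4] extend the bounds to undirected graphs and to spiders whose paths share only the center.

The same bounds hold for the number of wavelengths in multicasting to groups in a digraph. Indeed, the paths of one wavelength form a spider once repeated terminals are discarded.

We have not obtained ratio $\ln\Delta+O(1)$ on all instances. Theorem 3.3 gives it when $\mathrm{OPT}\ge\ln^7\Delta$, while Theorem 3.2 loses an additive $O(\ln\ln\Delta)$ in the ratio for smaller optima. We do not know whether this loss is necessary, even when one spider suffices.

## References

[1] F. De Santis, L. Gargano, M. Hammar, A. Negro, and U. Vaccaro, "Spider covers and their applications," *ISRN Discrete Mathematics*, vol. 2012, Article ID 347430, 2012.

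[2] C. Chekuri and A. Kumar, "Maximum coverage problem with group budget constraints and applications," in *Proceedings of APPROX*, pp. 72–83, 2004.

[3] M. Elkin and G. Kortsarz, "An approximation algorithm for the directed telephone multicast problem," *Algorithmica*, vol. 45, pp. 569–583, 2006.

[4] L. Gargano, A. Rescigno, and U. Vaccaro, "Multicasting to groups in optical networks and related combinatorial optimization problems," in *Proceedings of IPDPS*, 2003.

[5] D. S. Johnson, "Approximation algorithms for combinatorial problems," *Journal of Computer and System Sciences*, vol. 9, pp. 256–278, 1974.

[6] L. Lovász, "On the ratio of optimal integral and fractional covers," *Discrete Mathematics*, vol. 13, pp. 383–390, 1975.

[7] A. A. Ageev and M. I. Sviridenko, "Pipage rounding: a new method of constructing algorithms with proven performance guarantee," *Journal of Combinatorial Optimization*, vol. 8, pp. 307–328, 2004.

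[8] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM Journal on Computing*, vol. 40, pp. 1740–1766, 2011.

[9] L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances," in *Proceedings of STOC*, pp. 453–461, 2001.

[10] A. Chen, D. G. Harris, and A. Srinivasan, "Partial resampling to approximate covering integer programs," arXiv:1507.07402.

[11] C. Chekuri and K. Quanrud, "On approximating (sparse) covering integer programs," arXiv:1807.11538.

[12] D. G. Harris and A. Srinivasan, "The Moser–Tardos framework with partial resampling," *Journal of the ACM*, vol. 66, 2019.

[13] K. Bérczi, T. Schwarcz, and Y. Yamaguchi, "List colouring of two matroids through reduction to partition matroids," arXiv:1911.10485.

[14] M. Leichter, B. Moseley, and K. Pruhs, "An efficient reduction of a gammoid to a partition matroid," arXiv:2107.03795.

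[15] T. Király, L. C. Lau, and M. Singh, "Degree bounded matroids and submodular flows," *Combinatorica*, vol. 32, pp. 703–720, 2012.

[16] K. Bérczi, S. Liu, V. Reis, and J. Tarnawski, "Weighted equitability and matroid-constrained discrepancy," arXiv:2608.13983.

[17] M. Adamczyk, S. Arndt, B. Moseley, K. Pruhs, and M. Zlatin, "Matroid contention resolution with concentration," arXiv:2607.09268.

[18] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Applied Mathematics*, vol. 3, pp. 1–8, 1981.

[19] A. Linhares, N. Olver, C. Swamy, and R. Zenklusen, "Approximate multi-matroid intersection via iterative refinement," arXiv:1811.09027.

[20] N. Bansal, "On a generalization of iterated and randomized rounding," arXiv:1811.01597.

[21] L. Pesenti and A. Vladu, "Discrepancy minimization via regularization," in *Proceedings of SODA*, 2023.

[22] F. T. Leighton, B. M. Maggs, and S. B. Rao, "Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps," *Combinatorica*, vol. 14, pp. 167–186, 1994.

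[23] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[24] M. Cygan, Ł. Kowalik, and M. Wykurz, "Exponential-time approximation of weighted set cover," *Information Processing Letters*, vol. 109, pp. 957–961, 2009.
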